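# Identifiable Mixtures of Distributions with Small Blocks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study mixtures of $k$ distributions, each of which factors into independent blocks of at most $s$ variables. The blocks are unknown and may change from one distribution to the next. Such a mixture is *identifiable* if no other mixture of at most $k$ distributions with blocks of size at most $s$ has the same sum. For $s=1$, Kruskal's theorem gives identifiability as soon as three variables each have $k$ linearly independent marginals. We show that for all $k\ge2$ and $s\ge1$ the number of such variables needed in the worst case is $\Theta(s\cdot\min\{s,m(k)\})$, where $m(k)\sim\log k/\log\log k$ is the largest integer $m$ with $m^m\le k$. We also give a criterion that needs no linear independence: it suffices that every $j\ge2$ of the distributions disagree on more than $4(j-1)s$ variables. This bound is exact for even $s$. The variables may have arbitrary domains, and positivity is not assumed.

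## 1 Introduction

The connected components of a minimal belief network do not depend on the order in which the network is built. They form the finest partition of the variables into independent sets (Geiger and Heckerman, 1990), and we call them *blocks*. Blocks do depend on the context, since two findings may be coupled under one disease and unrelated under another. The propositional transitivity axiom of Geiger and Heckerman restricts how three such partitions fit together: one for each of two values of a variable, and one for the marginal distribution. Similarity networks and Bayesian multinets let the structure vary over many hypotheses (Geiger and Heckerman, 1996).

Suppose now that the hypothesis is never observed, so that we see only

$$P=\sum_{h=1}^k \pi_h\prod_{B\in\Pi_h}P_h(B).$$

Each class $h$ has its own unknown partition $\Pi_h$ into blocks of at most $s$ variables. Models with class-specific structure are used for clustering (Thiesson et al., 1998; Marbac et al., 2015). Does $P$ determine the classes, their weights and their blocks?

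When one partition is prescribed for all classes, the answer is classical. Three blocks suffice, for any $k$, provided that each has linearly independent distributions across the classes (Kruskal, 1977; Allman et al., 2009). One can sometimes reduce to this case by conditioning on a set that separates variables in all classes at once, as in Anandkumar et al. (2012). With many different partitions, however, every pair of variables may share a block in some class, and then no such set exists.

Our main result gives the replacement for the number three, up to a constant factor. Call a variable *discriminating* if its $k$ marginals are linearly independent, and let $m(k)$ be the largest integer $m$ with $m^m\le k$. To exclude every other mixture with at most $k$ classes and blocks of size at most $s$, order

$$s\cdot\min\{s,\,m(k)\}$$

discriminating variables are sufficient, and in the worst case necessary. Thus $O(s^2)$ variables suffice for any number of classes. On the other hand, no fixed number of blocks suffices for all $k$ and $s$.

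We also prove a many-valued counterpart of propositional transitivity. The variables connected to a $k$-valued hypothesis form a union of at most $2(k-1)$ blocks of the marginal and conditional distributions. The theorem behind this bound yields a second identifiability criterion, with an exact constant, which applies even to binary variables.

## 2 Blocks, Mixtures and Relations

Let $U$ be a finite set of variables, each taking values in an arbitrary measurable space. If two partitions of $U$ each consist of mutually independent sets, then so does their common refinement.

**Definition** The *blocks* of a distribution over $U$ are the members of the finest partition of $U$ into mutually independent sets. Its *width* is the size of its largest block.

**Definition** A *$(k,s)$-mixture* is a list $(\pi_1,P_1),\dots,(\pi_k,P_k)$ in which the weights $\pi_h$ are positive and sum to one, and the *classes* $P_h$ have width at most $s$. It is *identifiable* if every $(k',s)$-mixture with $k'\le k$ and the same sum $\sum_h\pi_hP_h$ is a reordering of this list.

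Nothing is assumed about a rival mixture except its length and width. Some bound on width is unavoidable, since every distribution is a mixture with one class.

**Definition** Several distributions *agree* at a variable $v$ if $v$ lies in the same block in all of them and that block has the same marginal distribution in all of them. The remaining variables form their *disagreement set*.

Distributions that agree at $v$ agree on the whole block of $v$. Hence every block lies either inside the disagreement set or outside it.

**Definition** A *relation* is an identity $\sum_{i=1}^K c_iP_i=0$ with nonzero coefficients. It is *minimal* if no nonempty proper subsum vanishes.

Failures of identifiability reduce to minimal relations by a counting argument of the kind used by Lovitz and Petrov (2023).

**Lemma 1** *If a $(k,s)$-mixture is not identifiable, then there is a minimal relation among $p\ge2$ of its classes and at most $p$ further distributions of width at most $s$.*

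**Proof:** Subtract a rival mixture from the given one, and partition the resulting relation into minimal ones. Let the $i$th have $p_i$ given classes and $q_i$ rival classes. Both numbers are positive, because the weights are positive, and $\sum q_i\le\sum p_i$. If the lemma fails, then $q_i\ge p_i$ for all $i$, with strict inequality whenever $p_i\ge2$. This forces $p_i=q_i=1$ for all $i$, so the two lists coincide. $\square$

## 3 Connectedness under Many Hypotheses

Distributions with crossing blocks can satisfy nontrivial relations. Let $s$ be even, and take four groups of $s/2$ binary variables. Let $t_i$ be $i\cdot s$ plus the number of ones in group $i$, and write $[ij]=t_j-t_i$ for $i<j$. Each $[ij]$ is a positive function of $s$ variables, and Ptolemy's identity reads

$$[13][24]=[12][34]+[14][23].\tag{1}$$

No $[ij]$ factors, because each of its two-variable subtables has determinant $\pm1$. After normalization, (1) is a relation among three strictly positive distributions of width $s$ that disagree on $2s$ variables.

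So a relation with three terms can rearrange two blocks. The next theorem shows that each further term accounts for at most two more. Proofs not given in the text are in the appendix.

**Theorem 2** *The disagreement set of a minimal relation with $K$ terms is a union of at most $2(K-2)$ blocks of its terms. For every $K\ge3$, some minimal relation among strictly positive binary distributions requires this many.*

The theorem places no restriction on block sizes. When all terms have the same partition, the bound improves to $K-2$ by the splitting theorem of Lovitz and Petrov (2023). Relations with different partitions are studied in complexity theory as multilinear depth-four identities, where Saraf and Volkovich (2011) bound the number of monomials in the terms.

**Corollary 3** *Let $P$ be a distribution over $U\cup\{e\}$, where $e$ has $k$ values, all of positive probability. The variables of $U$ that lie in the block of $e$ form a union of at most $2(k-1)$ sets, each a block of $P(U)$ or of some $P(U\mid e=\boldsymbol e)$.*

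**Proof:** The relation $P(U)-\sum_{\boldsymbol e}P(\boldsymbol e)P(U\mid\boldsymbol e)=0$ has $k+1$ terms. It is minimal because only one coefficient is positive. A set $B\subseteq U$ is a common block of these terms, with a common marginal, exactly when it is a block of the joint distribution. Now apply Theorem 2. $\square$

Theorem 2 also gives our first criterion.

**Theorem 4** *A $(k,s)$-mixture is identifiable if, for each $j\ge2$, every $j$ of its classes disagree on more than $4(j-1)s$ variables.*

*For every $k\ge2$ and even $s$, there is a non-identifiable $(k,s)$-mixture of strictly positive binary distributions that satisfies this condition for all $j<k$, and whose $k$ classes disagree on exactly $4(k-1)s$ variables.*

In particular, it suffices to have more than $4(k-1)s$ variables whose $k$ marginals are pairwise distinct. For $s=1$ it is known that $2k-1$ suitably separated variables suffice (Tahmasebi et al., 2018). Under distinctness alone, order $ks$ is necessary. Indeed, mixtures of $k$ coins tossed $2k-2$ times are not identifiable (Teicher, 1963), and each toss can be recorded in $s$ identical variables.

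## 4 Discriminating Variables

Linear independence reduces the required number of variables drastically.

**Definition** A variable $v$ is *discriminating* for a mixture if the marginals $P_1(v),\dots,P_k(v)$ are linearly independent. We write $N(k,s)$ for the least $n$ such that every $(k,s)$-mixture with at least $n$ discriminating variables is identifiable.

Kruskal's theorem gives $N(k,1)\le3$. One might therefore expect $N(k,s)=O(s)$. The following example shows that this is false.

Let $k\ge2$, $m=\min\{s,m(k)\}$ and $r=\lfloor s/m\rfloor$. Arrange $m^2r$ variables in an $m\times m$ array of cells, with $r$ variables per cell and domain $\{0,1,\dots,k\}$. In class $h$, each row independently selects one of its cells uniformly at random. The variables in the selected cells take the value $h$, and all others take the value $0$.

Each class has width at most $mr\le s$, since its rows are independent. Every variable is discriminating, since its marginal in class $h$ is $\frac1m\delta_h+(1-\frac1m)\delta_0$.

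Now exchange the roles of the class and the selection. Given the $m$ selected cells, their $mr$ variables share one random value and all other variables are constant. This conditional distribution also has width at most $s$. Hence the same sum is a mixture of $m^m\le k$ classes, one for each selection. None of them is an original class, since each allows all $k$ nonzero values.

Passing every variable through an invertible channel with positive entries makes the example strictly positive. As $m^2r\ge ms/2$, we have the lower bound in our main theorem.

**Theorem 5** *There is an absolute constant $C$ such that, for all $k\ge2$ and $s\ge1$,*

$$\tfrac12\,s\min\{s,m(k)\}\;<\;N(k,s)\;\le\;C\,s\min\{s,m(k)\}.$$

Our proof gives $C=2^{80}$, which we have not tried to reduce. For moderate $k$, Theorem 4 gives the better bound $N(k,s)\le4(k-1)s+1$.

The difficulty in the upper bound is visible in the example. On a few randomly chosen variables, most terms of a relation are products. Yet a single exceptional term that couples these variables can cancel all the others. We therefore choose a second, larger set of variables and use a linear functional on that set to annihilate the exceptional terms. The main step is to show that this functional cannot also annihilate too many of the remaining terms.

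## 5 Acquiring Multinets from Unlabeled Cases

A multinet is usually elicited from an expert one hypothesis at a time. Theorems 4 and 5 give conditions under which the same information is already contained in the distribution of undiagnosed cases.

Suppose that no connected component of any local network has more than $s$ findings, and that either criterion holds. Then the true multinet is the only one of width at most $s$ with the fewest hypotheses, up to renaming hypotheses and choosing among equivalent local networks. The distribution of the findings determines the number of hypotheses, their prior probabilities and every conditional distribution. In particular, it determines which findings are connected under each hypothesis.

The example of Section 4 shows what can go wrong when a common partition is imposed in advance. Take $m=s=3$ and any $k>27$. The nine variables fall into three conditionally independent rows, and Kruskal's theorem certifies that the $k$ classes are unique for that partition. The same distribution nevertheless has an exact explanation with only 27 classes and blocks of the same size.

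## 6 Summary

We have determined, up to a constant factor, how many discriminating variables guarantee identifiability of a mixture whose classes have small, unknown and different blocks. We have also bounded exactly the number of blocks that a minimal relation can rearrange, and derived from this a criterion that is sharp for even width.

These results concern exact distributions, and they provide neither an algorithm nor a sample bound. Two questions remain open. One is the best constant in Theorem 5. The other is the threshold when only every $r$ of the $k$ marginals are linearly independent, for $2<r<k$.

## Appendix

We may assume that all domains are finite. A nonzero signed measure on a product space is nonzero on some rectangle, and linear independence of finitely many measures is witnessed by finitely many sets. Given finitely many distributions, we can therefore quantize each variable finely enough to preserve their blocks, their distinct marginals, the discriminating variables and the nonvanishing subsums of a given relation. Quantization preserves all identities. A counterexample to the upper bounds or criteria would thus give one with finite domains.

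**Definition** Associate with each variable $v$ a vector $x_v$ of indeterminates. A *form* on $U$ over a field $\mathbb F$ is a nonzero polynomial that is homogeneous and linear in each $x_v$.

Every factor of a form is homogeneous in each $x_v$. Hence the irreducible factors of a form are forms on the members of a partition of $U$, which we again call *blocks*. Forms *agree* at $v$ if their irreducible factors involving $x_v$ are proportional.

A distribution gives the real form $\sum_{\boldsymbol u}P(\boldsymbol u)\prod_vx_v(\boldsymbol u_v)$, the network polynomial of Darwiche (2003). A form splits across a bipartition of $U$ exactly when the corresponding coefficient matrix has rank one. So the two meanings of blocks, and of agreement, coincide.

**Lemma 6** *Let $Y\subseteq U$, and let $\mathbb K$ be a field containing $\mathbb F(x_v:v\in U\setminus Y)$. An irreducible form over $\mathbb F$ on a set $B\subseteq U$ that meets $Y$ remains irreducible as a form on $B\cap Y$ over $\mathbb K$. Two such forms are proportional over $\mathbb K$ only if they are proportional over $\mathbb F$.*

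**Proof:** For $\mathbb K=\mathbb F(x_v:v\in U\setminus Y)$, both claims follow from Gauss's lemma and unique factorization. Splitting and proportionality are expressed by the vanishing of $2\times2$ minors, so a further extension of the field changes neither. $\square$

Thus we may move variables into the field. Blocks are replaced by their traces on $Y$, and agreement at variables of $Y$ is unchanged.

**Proof of Theorem 2:** We prove the bound for minimal relations $F_1+\dots+F_K=0$ among forms, over all fields and sets of variables, by induction on $K$. It suffices to cover the disagreement set by $2(K-2)$ blocks. For $K=2$ this set is empty. In general we divide out the common factors, and so assume that the disagreement set is all of $U$ and is nonempty.

We reduce modulo one factor, as is usual in identity testing (Kayal and Saxena, 2007). Among all irreducible factors of all terms, choose one, $f$, whose block $B$ is largest. Let $H_0$ index the terms divisible by $f$. This is a nonempty proper set of indices. Let $\mathbb L$ be the fraction field of $\mathbb F[x_v:v\in B]/(f)$. For $h\notin H_0$, the image $\bar F_h$ is a form on $U\setminus B$ over $\mathbb L$.

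If $S$ is a proper subset of $B$, then no nonzero polynomial in the variables of $S$ is divisible by $f$. Therefore

$$\mathbb F(x_v:v\in S)\ \text{ embeds in }\ \mathbb L.\tag{2}$$

A block $B'$ not contained in $B$ cannot contain $B$, by the choice of $B$. By (2) and Lemma 6, its factor stays irreducible over $\mathbb L$. So the blocks of $\bar F_h$ are the nonempty sets $B'\setminus B$, with $B'$ a block of $F_h$.

Partition the relation $\sum_{h\notin H_0}\bar F_h=0$ into minimal relations, indexed by $H_1,\dots,H_t$. Here $t\ge1$ and $2\le|H_j|<K$. Fix $j$. By induction, $2(|H_j|-2)$ original blocks cover the disagreement set of the forms $\bar F_h$, $h\in H_j$.

We must also account for agreements created by the reduction. Let $Y$ be a block on which all $\bar F_h$, $h\in H_j$, agree. In $F_h$ it comes from a factor $u_{Y,h}$ with block $Y\cup S_{Y,h}$, where $S_{Y,h}$ is a proper subset of $B$. Call $Y$ *accidental* if the factors $u_{Y,h}$ are not all proportional. By (2) and Lemma 6,

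$$u_{Y,h}\not\propto u_{Y,h'}\quad\Longrightarrow\quad S_{Y,h}\cup S_{Y,h'}=B.\tag{3}$$

If $Y$ is accidental, every $h$ has such a partner $h'$. Hence every $S_{Y,h}$ is nonempty.

We claim that two original blocks cover $B$ together with all accidental blocks of $H_j$. This is clear if there is at most one accidental block. Suppose that $Y$ and $Y'$ are two of them. Two partitions of a set, each with at least two parts, always have a pair of elements that both separate. So there are $h,h'\in H_j$ to which (3) applies for both $Y$ and $Y'$.

An element of $B$ outside $S_{Y,h}\cup S_{Y',h}$ would then lie in both $S_{Y,h'}$ and $S_{Y',h'}$. These two sets are disjoint, so $S_{Y,h}\cup S_{Y',h}=B$. A third accidental block $Y''$ would have $S_{Y'',h}$ empty, which is impossible. The blocks $Y\cup S_{Y,h}$ and $Y'\cup S_{Y',h}$ of $F_h$ prove the claim.

Let $D$ be the union of $B$ and the disagreement sets of the families $\{F_h:h\in H_j\}$, $1\le j\le t$. We have covered $D$ by at most $2\sum_{j\ge1}(|H_j|-1)$ blocks.

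Move the variables of $D$ into the field. The terms of each $H_j$, $j\ge1$, become proportional, and their sum is nonzero by minimality. Merging them gives a minimal relation with

$$K'=K-\sum_{j\ge1}(|H_j|-1)$$

terms, where $2\le K'<K$. By Lemma 6 its disagreement set is $U\setminus D$. By induction, this set is covered by $2(K'-2)$ blocks. The total is at most $2(K-2)$.

For sharpness we glue copies of (1) along a tree. Take a directed tree in which each inner node has degree three and has both an incoming and an outgoing edge. Give each inner node its own $2s$ variables, with $s$ even. At each inner node, label the edge that is alone in its direction by $[13][24]$, and label the other two by $[12][34]$ and $[14][23]$.

For an edge $\varepsilon$, let $T_\varepsilon$ be the product, over all inner nodes $g$, of the label at $g$ of the edge leading from $g$ toward $\varepsilon$. This is a positive multiple of a strictly positive distribution whose blocks all have size $s$. The products for the three edges at $g$ differ only in the factor belonging to $g$. By (1), inflow equals outflow at $g$. Summing over all inner nodes gives

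$$\sum_{\varepsilon\text{ leaves a leaf}}T_\varepsilon=\sum_{\varepsilon\text{ enters a leaf}}T_\varepsilon.\tag{4}$$

Now take a tree with $K$ leaves, directed away from one of them. The left side of (4) has one term, so the relation is minimal. Its terms disagree on all $2s(K-2)$ variables, and $2(K-2)$ blocks are needed. $\square$

**Proof of Theorem 4:** If the mixture is not identifiable, Lemma 1 gives a minimal relation with $p\ge2$ of its classes and at most $2p$ terms. By Theorem 2, these classes disagree on at most $2(2p-2)s=4(p-1)s$ variables, contrary to the hypothesis.

For the second statement, start from a tree with $k$ leaves whose inner nodes have degree three, directed away from one leaf. For $k=2$ this is a single edge. Attach two new leaves to each old leaf, one by an incoming edge and one by an outgoing edge. After normalization, (4) equates two $(k,s)$-mixtures. They differ, because different edges give different partitions.

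Consider $j\ge2$ classes on the left side. They disagree exactly on the variables of the subtree spanned by the corresponding $j$ old leaves. For $j=k$ this subtree has $2k-2$ nodes, which gives $4(k-1)s$ variables. For $j<k$ it has $j$ leaves, $j-2$ nodes of degree three and at least one node of degree two. This gives at least $2s(2j-1)>4(j-1)s$ variables. $\square$

The last proof uses the following published result.

**Theorem 7** (Lovitz and Petrov, 2023) *Let $\bigotimes_{v\in T}a_{i,v}$, $1\le i\le K$, be nonzero product tensors over a field, where $K\ge2$ and $|T|\ge2$. Let $d_v$ be the dimension of the span of $a_{1,v},\dots,a_{K,v}$. If the tensors span a space of dimension at most $\sum_v(d_v-1)$, then they can be divided into two nonempty groups whose spans meet only in zero.*

The terms of a minimal relation span at most $K-1$ dimensions and cannot be so divided. Hence a minimal relation among product tensors satisfies

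$$\sum_{v\in T}(d_v-1)\le K-2.\tag{5}$$

**Proof of Theorem 5:** The lower bound was proved in Section 4. Suppose that a $(k,s)$-mixture has $n\ge2^{80}s\min\{s,m(k)\}$ discriminating variables and is not identifiable. Lemma 1 gives a minimal relation $\sum_iF_i=0$ with $p$ *true* terms and at most $p$ *rival* terms, where $2\le p\le k$.

At a discriminating variable $v$, the true terms are linearly independent as linear functions of $x_v$, over the field of the other indeterminates. To see this, set all other indeterminates to one, which gives nonzero multiples of the marginals. In particular, no two true terms agree at $v$.

*Step 1: choosing the variables.* Put

$$\mu=n/s,\qquad t=200,\qquad \gamma=2^{-66},\qquad \ell=\lfloor\gamma\mu\rfloor.$$

Then $\ell\ge2^{14}\min\{s,m(k)\}$ and $t+\ell\le2\ell\le n/2$. Draw $t+\ell$ discriminating variables uniformly without replacement. Let $T$ consist of the first $t$, let $W$ consist of the others, and put $R=T\cup W$.

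A variable of $R$ is *isolated* in a term if its block contains no other variable of $R$. We use the following notions.

- A term is *good* if all variables of $T$ are isolated in it, and *bad* otherwise.
- A term is *crowded* if at least $\ell/8$ variables of $W$ are not isolated in it.
- A rival term is *deceptive* if it agrees with some true term on all of $T$ but disagrees with it on more than $\ell/8$ variables of $W$.
- $Z_i$ is the set of variables of $W$ whose block in $F_i$ meets $T$.

We show that with positive probability all of the following hold.

(a) At most $p/100$ terms are bad.

(b) At most $2^{-\ell}p/100$ terms are crowded.

(c) At most $p/100$ terms are deceptive.

(d) $|Z_i|<\ell/2$ for every term.

For (a), a given variable of $T$ fails to be isolated in a given term with probability at most $2\ell s/n\le2\gamma$. There are at most $2p$ terms. By Markov's inequality, (a) fails with probability at most $400t\gamma$.

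For (b), a term can be crowded only if at least $\ell/16$ draws fall into a block that was already hit. Each draw does so with conditional probability at most $2\ell s/(n/2)\le4\gamma$. So a term is crowded with probability at most $2^{2\ell}(4\gamma)^{\ell/16}=4^{-\ell}$. Hence (b) fails with probability at most $200\cdot2^{-\ell}$.

For (c), fix a rival term and condition on the set $R$. Then $T$ is a uniform $t$-subset of $R$. Let $\alpha_h$ be the fraction of $R$ on which the rival agrees with the true term $h$. These agreement sets are disjoint, so $\sum_h\alpha_h\le1$. Only terms with $\alpha_h\le15/16$ can make the rival deceptive, and each does so with probability at most $\alpha_h^t$. The total is at most $(15/16)^{t-1}<10^{-5}$. Hence (c) fails with probability at most $10^{-3}$.

For (d), if $s\le m(k)$, then $|Z_i|\le ts<\ell/2$ always. Otherwise put $m=m(k)$, so that $\ell\ge2^{14}m$ and $k<(m+1)^{m+1}\le\mu^{2m}$. Each draw of $W$ falls into a block meeting $T$ with conditional probability at most $2t/\mu$. Since $\mu\ge(8t)^2$, the probability that (d) fails is at most

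$$2k\cdot2^\ell(2t/\mu)^{\ell/2}\le2\mu^{2m-\ell/4}\le2/\mu.$$

The four failure probabilities sum to less than one. Fix $T$ and $W$ satisfying (a)–(d). Move all variables outside $R$ into the field, and call the resulting infinite field $\mathbb K$. If $v$ is isolated in $F_i$, then $F_i$ has a linear factor $a_{i,v}(x_v)$ over $\mathbb K$. For fixed $v$, the factors of this kind that belong to true terms are linearly independent.

*Step 2: matching terms on $T$.* Let $\mathcal V$ be the space of multilinear polynomials on $W$ over $\mathbb K$. For a bad term $F_i$, let $u_i$ be the product of its factors whose blocks miss $T$. This is a form on $W\setminus Z_i$. Let $J\subseteq\mathcal V$ be spanned by the products $u_ig$, where $F_i$ is bad and $g$ is multilinear on $Z_i$. When a bad term is expanded in the variables of $T$, all its coefficients lie in $J$.

Put two good terms in the same *group* if they agree on $T$. A group contains at most one true term. The sum of a group $c$ can be written as $\Phi_c\,a_c$, where $\Phi_c\in\mathcal V$ and $a_c$ is a product of linear forms on $T$. The products $a_c$ of different groups are not proportional.

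Choose a linear functional $\lambda$ on $\mathcal V$ that vanishes on $J$ and is nonzero on every $\Phi_c\notin J$. Applying it to the relation gives

$$\sum_{c:\ \Phi_c\notin J}\lambda(\Phi_c)\,a_c=0.$$

Partition this into minimal relations. Suppose that one of them has $p'$ groups with a true term and $q'$ groups without one. We claim that $q'\ge2p'$. This is trivial for $p'=0$. For $p'=1$ it holds because no two $a_c$ are proportional. For $p'\ge2$, inequality (5) gives $t(p'-1)\le p'+q'-2$, and $t\ge4$ yields $q'\ge3p'-2\ge2p'$.

Thus each good true term whose group has $\Phi_c\notin J$ can be assigned two rival terms of its own, taken from groups without a true term. A good true term whose group contains at least two rivals can be assigned two of those. There are at most $p$ rivals, so at most $p/2$ true terms are of these two kinds.

By (a), at least $0.49p$ true terms $F_h$ are therefore good and have both of the following properties:

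- The group of $F_h$ contains at most one rival, called its *partner*.
- The polynomial of this group, now written $\Phi_h$, belongs to $J$.

Moreover $\Phi_h\ne0$. Indeed, since $p\ge2$, the group is a proper subsum of a minimal relation.

*Step 3: $J$ cannot contain so many of the $\Phi_h$.* For $w\in W$, let $N_w$ be the span of the factors $a_{i,w}$ of the bad terms in which $w$ is isolated. By (a), $\dim N_w\le p/100$. Among the true terms in which $w$ is isolated, we can remove at most $p/100$ so that the factors $a_{h,w}$ of the rest are linearly independent modulo $N_w$. Call the removed terms *lost at $w$*. At most $8p/100$ terms are lost at $\ell/8$ or more variables.

From the terms found in Step 2, discard those that are lost this often, those that are crowded, and those with a deceptive partner. At least $0.39p$ remain. For a remaining term $F_h$, let $I_h$ be the set of $w\in W$ at which it is isolated, is not lost, and agrees with its partner if it has one. Then $|I_h|\ge5\ell/8$, and

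$$\Phi_h=\psi_h\prod_{w\in I_h}a_{h,w},$$

where $\psi_h$ is a nonzero multilinear polynomial on $W\setminus I_h$. By the pigeonhole principle, a set $M$ of at least $0.39p\cdot2^{-\ell}$ remaining terms share one set $I_h=I$. By (b), $|M|$ exceeds the number of crowded terms.

We construct a point at which all of $J$ vanishes but some $\Phi_h$ with $h\in M$ does not. The argument is akin to the fact that diagonal tensors have full partition rank (Naslund, 2020).

Give the variables of $W\setminus I$ values over $\mathbb K$ at which every $\psi_h$, $h\in M$, is nonzero. For $w\in I$, independence modulo $N_w$ provides vectors $e_{h,w}$, $h\in M$, that are annihilated by $N_w$ and satisfy $a_{h',w}(e_{h,w})=\delta_{hh'}$ for $h,h'\in M$. Substitute

$$x_w=\sum_{h\in M}y_h\,e_{h,w}\qquad(w\in I),$$

with the same unknowns $y_h$ for all $w$. Then $\Phi_h$ becomes a nonzero multiple of $y_h^{|I|}$.

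Now consider a bad term $F_i$. If it is not crowded, some $w\in I$ is isolated in it. Then $a_{i,w}$ divides $u_i$ and lies in $N_w$, so $u_i$ becomes zero. If it is crowded, $u_i$ becomes either zero or a homogeneous polynomial in $y$ of degree $|I\setminus Z_i|$. This degree is positive by (d).

We are left with fewer than $|M|$ homogeneous polynomials of positive degree in $|M|$ unknowns. They have a common zero $y\ne0$ over the algebraic closure of $\mathbb K$. At this point every $u_i$ vanishes, and hence so does every element of $J$. But $\Phi_h\in J$ is nonzero there whenever $y_h\ne0$. This contradiction completes the proof. $\square$
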